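# A Short Correctness Proof for Uniform Price Double Sided Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natarajan, Sarswat and Singh proved that a greedy procedure for double sided auctions with multiple quantity orders outputs a fair, uniform and individual-rational matching whose volume is the largest among all uniform and individual-rational matchings. Their proof repeatedly modifies a competing matching to make it agree with the greedy one. We give a direct proof in which no matching is modified. It rests on one counting lemma: a matching that leaves no matchable bid and ask unfilled has at least the volume of every uniform and individual-rational matching. For positive integer quantities, we also give a short correctness proof of their maximum matching procedure. The proofs are self-contained and have not been machine-checked.

**Keywords:** Double Sided Auction, Call Auction, Financial Markets, Matching

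## 1 Introduction

Many exchanges set their opening price by collecting orders for some time and then clearing them together. The resulting trades should take place at one price, respect every trader's limit price, favor the more competitive orders, and have the largest volume these rules permit. Natarajan, Sarswat and Singh [4] defined a procedure $\mathsf{UM}$ for this task. Their main theorem [4, Theorem 20], proved in Coq, says that $\mathsf{UM}$ meets all four requirements.

In this paper, we give a simpler proof of that theorem, for the same procedure and with the same conclusion. The difficult part in [4] is the optimality of the volume. We show that optimality follows from the condition under which $\mathsf{UM}$ stops, whatever pairs it has formed along the way.

Section 2 recalls the earlier proof and Section 3 lists our results. Section 4 fixes the definitions, and Section 5 contains the whole proof of the main theorem. Sections 6 and 7, which that proof does not use, treat maximum matchings and uniqueness. Section 8 discusses related work.

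## 2 Background

The procedure $\mathsf{UM}$ keeps trading the best remaining bid with the best remaining ask for as long as their prices allow. To show that no uniform and individual-rational matching $M$ has a larger volume, the proof in [4] goes through three stages.

1. It makes $M$ fair without changing its volume. This requires two further recursive procedures and their correctness proofs [4, Theorem 15].
2. It reroutes the trades of $M$, one unit at a time, until the best bid and the best ask trade as much as possible with each other. This is an induction on the missing quantity [4, Lemma 19].
3. It deletes those trades and applies induction on the number of orders, with the statement strengthened to cover partly traded orders [4, Theorem 18].

The later account of Garg and Sarswat [3, Section 4.1] explains the theorem by the same rerouting. Our proof replaces all three stages by a single pigeonhole argument.

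## 3 Our Contributions

Call a matching *uncrossed* if no bid and ask that it leaves incompletely traded are matchable with each other.

- **Uniform mechanism.** Lemma 6 shows that an uncrossed matching has at least the volume of every uniform and individual-rational matching. The output of $\mathsf{UM}$ is uncrossed because of its stopping rule, and this gives the main theorem (Theorem 5).
- **Maximum mechanism.** For positive integer quantities, we reprove that the procedure $\mathsf{MM}$ of [4] outputs a fair, individual-rational matching of maximum volume (Theorem 8). Here too the competing matching is left untouched.
- **Checking optimality.** A fair, uniform and individual-rational matching is optimal exactly when it is uncrossed (Theorem 11). An exchange's output can therefore be checked without running a reference mechanism.

## 4 Modeling Double Sided Auctions

We use the model of [4]. As in [1], quantities are positive integers.

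**Definition 1 (Orders).** An order $\omega$ is a bid or an ask. It has an identifier, a timestamp, a quantity $q_\omega$ and a limit price $p_\omega$. A bid $b$ and an ask $a$ are *matchable* if $p_a\le p_b$. Of two bids, the one with the higher price is *more competitive*; of two asks, the one with the lower price is. At equal prices, the order with the earlier timestamp is more competitive.

Throughout, $B$ is a finite list of bids and $A$ is a finite list of asks, each with distinct identifiers. We write $\uparrow L$ for the list $L$ sorted with the most competitive order on top, and $\downarrow L$ for the opposite sorting. The total quantity of the orders in $L$ is $Q(L)$.

**Definition 2 (Matching).** A *transaction* $(b,a,q,p)$ trades quantity $q$ between $b\in B$ and $a\in A$ at price $p$. For a list $M$ of transactions, $Q(M)$ is their total quantity, called the *volume*, and $Q(\omega,M)$ is the total quantity of those involving $\omega$. The list $M$ is a *matching* if the bid and the ask of each transaction are matchable and $Q(\omega,M)\le q_\omega$ for every order $\omega$. If equality holds, $\omega$ is *fully traded* in $M$.

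Each transaction has one bid and one ask, so

$$Q(M)=\sum_{b\in B}Q(b,M)=\sum_{a\in A}Q(a,M). \tag{1}$$

**Definition 3 (Properties).** A matching is

- *individual-rational* (IR) if $p_a\le p\le p_b$ for each of its transactions $(b,a,q,p)$;
- *uniform* if all its transactions have the same price;
- *fair on bids* if, whenever a bid occurs in it, every more competitive bid is fully traded; *fair on asks* if the same holds for asks; and *fair* if both hold;
- *optimal IR-uniform* if it is IR and uniform and no IR and uniform matching has a larger volume;
- *uncrossed* if $p_b<p_a$ whenever neither the bid $b$ nor the ask $a$ is fully traded in it.

## 5 Uniform Price Matchings

We first recall the procedure of [4]. The notation $x::L$ stands for the list with top element $x$ and tail $L$.

**Definition 4 (Uniform Matching).** Let $f_u(B,A,t_b,t_a)=nil$ if $B$ or $A$ is empty. Otherwise write $B=b::B'$, $A=a::A'$, $r_b=q_b-t_b$ and $r_a=q_a-t_a$, and let

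$$
f_u(B,A,t_b,t_a)=
\begin{cases}
nil & \text{if } p_b<p_a,\\
(b,a,r_b,p_a)::f_u(B',A',0,0) & \text{if } p_b\ge p_a \text{ and } r_b=r_a,\\
(b,a,r_b,p_a)::f_u(B',A,0,t_a+r_b) & \text{if } p_b\ge p_a \text{ and } r_b<r_a,\\
(b,a,r_a,p_a)::f_u(B,A',t_b+r_a,0) & \text{if } p_b\ge p_a \text{ and } r_b>r_a.
\end{cases}
$$

The list $\mathsf{UM}(B,A)$ is obtained from $f_u(\uparrow B,\uparrow A,0,0)$ by giving every transaction the price of the last one.

*Description.* A step trades $\min\{r_b,r_a\}$ between the two top orders and removes whichever of them is now fully traded. The counter of an order that stays grows by the traded amount, and the counter of a new top order starts at $0$. Hence the following holds at every call.

> $(\ast)$ The removed orders are fully traded. The top orders have traded $t_b\le q_b$ and $t_a\le q_a$. The orders below them have not occurred in any transaction.

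Every step removes an order, so the procedure terminates.

**Theorem 5 (Main theorem of [4]).** *For all lists of bids $B$ and asks $A$, $\mathsf{UM}(B,A)$ is a fair and optimal IR-uniform matching.*

The proof uses one lemma.

**Lemma 6.** *Let $U$ and $M$ be matchings between $B$ and $A$. If $U$ is uncrossed and $M$ is IR and uniform, then $Q(M)\le Q(U)$.*

*Proof of Theorem 5.* Let $U=\mathsf{UM}(B,A)$.

*Matching.* Only matchable orders are paired, and by $(\ast)$ no order exceeds its quantity.

*Fair.* An order trades only while it is on top. By then every more competitive order on its side has been removed, and so is fully traded.

*Uniform and IR.* If $U$ is empty there is nothing to check. Otherwise, let its last transaction be between $b^*$ and $a^*$, so that all its transactions have price $p_{a^*}$. If $b$ and $a$ trade in $U$, they reached the top no later than $b^*$ and $a^*$. Hence $p_a\le p_{a^*}\le p_{b^*}\le p_b$.

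*Optimal.* Suppose that neither $b$ nor $a$ is fully traded in $U$. By $(\ast)$, both are still in the lists at the last call. The procedure therefore stopped because its top orders $b_0$ and $a_0$ were not matchable, and so $p_b\le p_{b_0}<p_{a_0}\le p_a$. Thus $U$ is uncrossed, and Lemma 6 applies. $\square$

*Proof of Lemma 6.* Suppose that $Q(M)>Q(U)$. By (1), there are a bid $b$ and an ask $a$ with

$$Q(b,U)<Q(b,M)\le q_b \qquad\text{and}\qquad Q(a,U)<Q(a,M)\le q_a .$$

So neither is fully traded in $U$, and both occur in $M$. If $p$ is the common price of $M$, individual rationality gives $p_a\le p\le p_b$. This contradicts the assumption that $U$ is uncrossed. $\square$

*Remark 1.* The orders $b$ and $a$ need not trade with each other in $M$. The common price makes them matchable anyway, which is why no rerouting is needed.

*Remark 2.* Neither proof uses that quantities are integers or nonzero. Theorem 5 and Lemma 6 hold for arbitrary nonnegative real quantities.

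## 6 A Maximum Matching Mechanism

Without uniformity, an uncrossed matching need not have the largest volume. In the example of [4], there are unit bids at $100$ and $85$ and unit asks at $70$ and $90$. Pairing $100$ with $70$ gives an uncrossed matching of volume one, although volume two is possible. The second mechanism of [4] attains the maximum.

**Definition 7 (Maximum Matching).** The function $f_m$ follows the recursion of $f_u$ with one change. When $p_b<p_a$, it *discards* the top ask and continues with $f_m(B,A',t_b,0)$.¹

The procedure $\mathsf{FOA}$ takes a list of transactions and a list of asks. Let $(b,a',q,p)$ be the top transaction and let $a$ be the top ask, with remaining quantity $r$. The procedure outputs $(b,a,\min\{q,r\},p)$, subtracts this amount from both $q$ and $r$, and removes whichever of the two items is used up. It repeats this until a list is empty.

Finally,

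$$\mathsf{MM}(B,A)=\mathsf{FOA}(\uparrow N,\uparrow A),\qquad\text{where } N=f_m(\uparrow B,\downarrow A,0,0)$$

and $\uparrow N$ sorts the transactions by the competitiveness of their asks.

¹ The displayed definition of $f_m$ in the appendix of the arXiv version of [4] has misprints in two counter updates. We use the updates from the proof that accompanies it.

**Theorem 8 ([4, Theorem 21]).** *For all lists $B$ and $A$ with positive integer quantities, $\mathsf{MM}(B,A)$ is a fair and IR matching, and no matching between $B$ and $A$ has a larger volume.*

**Lemma 9.** *If $N$ is an IR matching with positive integer quantities, then $N'=\mathsf{FOA}(\uparrow N,\uparrow A)$ is an IR matching that is fair on asks, and $Q(b,N')=Q(b,N)$ for every bid $b$.*

*Proof of Theorem 8.* Statement $(\ast)$ holds for $f_m$, except that discarded asks need not be fully traded. As before, $N$ is a matching and is fair on bids. It is IR because each matchable pair trades at the price of its ask. By Lemma 9 and (1), it remains to show that $Q(M)\le Q(N)$ for every matching $M$.

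If $f_m$ empties the list of bids, then $Q(N)=Q(B)\ge Q(M)$. Otherwise it empties the list of asks. Consider the moment just after the last discard, or the start if there is no discard. Let $B_1$ consist of the bids removed before that moment, and $A_1$ of the asks still in the list.

No bid $b\notin B_1$ is matchable with an ask $a\notin A_1$. If there is no discard, this is vacuous. If the last discarded ask is $a_0$ and the top bid at that time is $b_0$, the sorting gives $p_b\le p_{b_0}<p_{a_0}\le p_a$. So every transaction of $M$ involves an order of $B_1$ or of $A_1$, and

$$Q(M)\le Q(B_1)+Q(A_1).$$

Before the chosen moment, $f_m$ fully trades the bids of $B_1$ and does not touch $A_1$. After it, there are no discards, so $f_m$ fully trades the asks of $A_1$. Hence $Q(N)\ge Q(B_1)+Q(A_1)$. $\square$

*Proof of Lemma 9.* Number the units of $\uparrow N$ from the top, and do the same for $\uparrow A$. Let $a'_i$ be the ask in unit $i$ of $\uparrow N$, and let $a_i$ be the ask that owns unit $i$ of $\uparrow A$. We have $Q(N)\le Q(A)$, and $\mathsf{FOA}$ consumes both lists at the same rate. It therefore replaces $a'_i$ by $a_i$ for each $i\le Q(N)$, keeping the bid and the price of that unit. In particular, the total of each bid is unchanged.

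The first $i$ units of $\uparrow N$ are sold by asks with limit price at most $p_{a'_i}$. So $A$ offers at least $i$ units at such prices, which gives $p_{a_i}\le p_{a'_i}$. Each new transaction is thus IR, and its orders are matchable. The units sold in $N'$ form an initial segment of the units of $\uparrow A$. Hence no ask exceeds its quantity, and $N'$ is fair on asks. $\square$

## 7 Uniqueness and Checking

In [4], an exchange is audited by comparing the total of each order with its total in $\mathsf{UM}(B,A)$. This relies on Theorem 5 and on the following result. Its proof in [4] is already short, and we include that argument for completeness.

**Theorem 10 ([4, Theorems 22 and 23]).** *Suppose that no two bids, and no two asks, share both price and timestamp. If $M_1$ and $M_2$ are fair matchings of equal volume, then $Q(\omega,M_1)=Q(\omega,M_2)$ for every order $\omega$. In particular, this holds for any two fair and optimal IR-uniform matchings.*

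*Proof.* If the totals differ on some bid, then by (1) there are bids $b$ and $b'$ with $Q(b,M_1)>Q(b,M_2)$ and $Q(b',M_2)>Q(b',M_1)$. By symmetry, assume that $b$ is the more competitive one. Then $b'$ occurs in $M_2$ while $b$ is not fully traded there, so $M_2$ is not fair. The argument for asks is the same. $\square$

Lemma 6 also gives a test that needs no second matching.

**Theorem 11.** *A fair, IR and uniform matching is optimal IR-uniform if and only if it is uncrossed.*

*Proof.* If it is uncrossed, it is optimal by Lemma 6. Otherwise there are $b$ and $a$, neither fully traded, with $p_a\le p_b$. By fairness, every bid that trades has limit price at least $p_b$, and every ask that trades has limit price at most $p_a$. Add a transaction between $b$ and $a$ for the smaller of their remaining quantities, and set all prices to $p_a$. The result is an IR and uniform matching of larger volume. $\square$

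## 8 Related Works and Future Direction

The model, the procedures and the statements of Theorems 5, 8 and 10 are due to Natarajan, Sarswat and Singh [4], who extend the single unit treatment of Sarswat and Singh [6]. Garg, Raja, Sarswat and Singh [1] later streamlined the definitions and the formalization. Our arguments for the fairness and individual rationality of $\mathsf{UM}$ are the natural ones, also sketched in [3, 4]. What we change is the proof of optimality.

The closest precedent for Lemma 6 is a lemma of Garg and Sarswat on continuous auctions [2, Lemma 1]. They consider one order arriving at a book with no matchable pair. They show that leaving a positive bid-ask spread, which is our uncrossed condition, forces maximum volume, by finding an order that trades more in a supposedly larger matching. In their setting every transaction involves the new order. Lemma 6 applies this counting step to both sides of an arbitrary book and uses the common price to link the two orders it finds. The same counting step appears in the uniqueness proof of [4]. It is also remarked in [2] that optimal call auctions leave a positive spread, which corresponds to the "only if" direction of Theorem 11.

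Clearing a market where demand meets supply is classical; see Wurman, Walsh and Wellman [7]. Niu and Parsons [5] record the resulting volume as $\max_p\min\{D(p),S(p)\}$, where $D(p)$ and $S(p)$ are the demand and the supply at price $p$. To derive Theorem 5 from this formula, one must still show that the recursion attains it, for instance by splitting orders into units and locating the crossing point. Lemma 6 avoids that step. For unit orders, Niu and Parsons also prove their own maximum volume algorithm optimal by bounding every matching by demand plus supply. The bound $Q(B_1)+Q(A_1)$ in Theorem 8 is a vertex cover bound of the same kind, read off from the run of $f_m$.

A natural next step is to formalize these proofs. For $\mathsf{UM}$, only the invariant $(\ast)$, its consequences in Theorem 5, and the identity (1) involve reasoning about lists, so we expect a considerably smaller development.
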